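# EFFICIENT INFERENCE AND ASYMPTOTIC EQUIVALENCE FOR SMALL VARIANCE SELF-STABILIZING DIFFUSIONS WITH AN ARBITRARY NUMBER OF PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe on $[0,T]$ $n$ independent paths of a self-stabilizing diffusion with drift $V(\alpha,x)$, interaction kernel $\Phi(\beta,x)$ and small noise $\varepsilon$. For scalar state and parameters, Genon-Catalot and Larédo built asymptotically Gaussian estimators when $n\varepsilon^2\to0$ and $\beta$ acts on the linear part of $\Phi$. We remove both restrictions, in any dimension. Our explicit contrast uses the empirical measure of the paths, recentred by an ordinary differential equation. It estimates $\alpha$ at rate $\sqrt n/\varepsilon$, and a coordinate of $\beta$ which first appears in degree $k$ of the Taylor expansion of $\Phi$ at rate $\sqrt n\,\varepsilon^{k-1}$. The risk bounds hold for every $n\ge1$ and give the minimax rates. We also prove local asymptotic normality and efficiency. Finally, for regular models, we bound the Le Cam distance to the proxy diffusion experiment. In the non-degenerate case it is $O(\varepsilon)$ uniformly in $n$. For degenerate kernels with a non-harmonic leading term, which includes all scalar ones, we find the exact threshold for equivalence.

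**Keywords and phrases:** McKean-Vlasov equation, small noise, approximate likelihood, asymptotic efficiency, Le Cam distance.

**AMS Classification.** 60J60, 62B15, 62F12, 62M05.

## 1. Introduction

This paper deals with a particle driven by an external field, by a weak Brownian noise and by a mean-field force generated by its own law. Its position in $\mathbb R^d$ solves

$$dX_t=B_\theta(t,X_t)dt+\varepsilon dW_t,\qquad X_0=x_0,\tag{1}$$

$$B_\theta(t,x)=V(\alpha,x)-\int\Phi(\beta,x-y)\,\nu_t^\theta(dy),\tag{2}$$

where $W$ is a Brownian motion and $\nu_t^\theta$ is the law of $X_t$. The parameter $\theta=(\alpha,\beta)\in\Theta\subset\mathbb R^p\times\mathbb R^q$ is unknown, while $x_0$ and $\varepsilon\le1$ are known. We observe $n$ independent copies $X^1,\dots,X^n$ on a fixed interval $[0,T]$.

Such equations go back to McKean (1966) and describe limits of particle systems (Sznitman, 1991). In models of granular media (Benedetto *et al.*, 1997), the kernel vanishes faster than linearly at the origin. The simplest smooth kernel with this feature is $\beta x^3$.

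For fixed $\varepsilon$, inference for (1) or for the particle system has been studied by Kasonga (1990), Sharrock *et al.* (2021) and Amorino *et al.* (2023), among others. Local asymptotic normality is due to Della Maestra and Hoffmann (2023), and to Heidari and Podolskij (2025) for discrete observations. For one path with small noise, see Ren and Wu (2019), and Genon-Catalot and Larédo (2021b) when $T\to\infty$.

The closest work is Genon-Catalot and Larédo (2021a), cited below as [GL]. It treats the joint limit $n\to\infty$, $\varepsilon\to0$ for $d=p=q=1$, assuming that $n\varepsilon^2\to0$ and $\partial_\beta\partial_x\Phi(\beta,0)\ne0$. These restrictions are linked: we shall see that the coefficient of $\beta x^3$ can be consistently estimated only if $n\varepsilon^4\to\infty$.

Our aim is to remove both of them while keeping an explicit estimator. Section 2 recalls the results of [GL] and gives the assumptions. Section 3 contains expansions of the process and of its drift. In Section 4, we define a contrast whose error does not grow with $n$. We derive the minimax rates (Theorem 4.1) and efficiency (Theorem 4.2), and show that the estimator of [GL] can be asymptotically biased once $n\varepsilon^2$ has a positive limit. Section 5 is devoted to the equivalence of experiments (Theorem 5.1), and Section 6 to concluding remarks. All proofs are in the Appendix.

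## 2. Recap on the small variance model and assumptions

### 2.1. Preliminaries

Let $x_t(\alpha)$ solve $\dot x_t=V(\alpha,x_t)$ from $x_0$. Replacing $\nu_t^\theta$ by the Dirac mass at $x_t(\alpha)$ gives the proxy model of Herrmann *et al.* (2008) and [GL]:

$$d\xi_t=H_\theta(t,\xi_t)dt+\varepsilon dW_t,\quad \xi_0=x_0,\qquad H_\theta(t,x)=V(\alpha,x)-\Phi(\beta,x-x_t(\alpha)).\tag{3}$$

Let $\mathbb P_\theta$ and $\mathbb Q_\theta$ be the laws of $X$ and $\xi$, and $\mathbb P^n_\theta$, $\mathbb Q^n_\theta$ their $n$-fold products. The estimator $\check\theta$ of [GL] maximizes

$$\Lambda^0(\theta)=\frac1{\varepsilon^2}\sum_{i=1}^n\Big(\int_0^TH_\theta(t,X^i_t)\cdot dX_t^i-\frac12\int_0^T|H_\theta(t,X_t^i)|^2dt\Big).\tag{4}$$

Under the restrictions above, Theorem 5.1 of [GL] states that $(\sqrt n\varepsilon^{-1}(\check\alpha-\alpha),\sqrt n(\check\beta-\beta))$ has a centred Gaussian limit. Section 6 of [GL] bounds the Le Cam distance between $(\mathbb P_\theta^n)$ and $(\mathbb Q_\theta^n)$ by $C\sqrt n\,\varepsilon$.

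### 2.2. Assumptions

The set $\Theta=\Theta_\alpha\times\Theta_\beta$ is a product of compact intervals with non-empty interior. The following assumptions hold throughout.

- **[H0]** $V$ and $\Phi$ are $C^\infty$ near $\Theta_\alpha\times\mathbb R^d$ and $\Theta_\beta\times\mathbb R^d$. Each partial derivative has polynomial growth in $x$, uniformly on $\Theta$.
- **[H1]** $\Phi(\beta,\cdot)$ is odd. For some $L\ge0$ and all $\theta,x,v$, we have $v\cdot\partial_xV(\alpha,x)v\le L|v|^2$ and $v\cdot\partial_x\Phi(\beta,x)v\ge-L|v|^2$.
- **[H2]** For all $\theta,\varepsilon$, equation (1)-(2) has a strong solution with $\sup_{t\le T}\mathbb E|X_t|^r<\infty$ for all $r\geq 1$.

Assumption [H2] holds for Lipschitz coefficients. By Theorem 2.13 of Herrmann *et al.* (2008), it also holds in the setting of [GL], where $d=1$, $\Phi$ is increasing and $\partial_xV$ is bounded above by a negative constant outside a compact set.

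Let $\Phi_k(\beta)$ be the homogeneous part of degree $k$ of the Taylor series of $\Phi(\beta,\cdot)$ at $0$. The *order* of the coordinate $\beta_l$ is
$$k_l=\min\{k:\ \partial_{\beta_l}\Phi_k\not\equiv0\text{ on }\Theta_\beta\}.$$

- **[H3]** All the orders are finite.

The orders are odd. Let $\mathcal P$ be the space of odd polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $\max_lk_l$, with a fixed norm $|\cdot|$. Put $P_l(\beta)=\partial_{\beta_l}\Phi_{k_l}(\beta)\in\mathcal P$.

For $c_0>0$, let $\Theta(c_0)$ be the set of $\theta\in\Theta$ satisfying two identifiability conditions.

- **[S1]** $\sup_{t\le T}|x_t(\alpha')-x_t(\alpha)|\ge c_0|\alpha'-\alpha|$ for all $\alpha'\in\Theta_\alpha$.
- **[S2]** For each order $k$, $|\Phi_k(\beta')-\Phi_k(\beta)|\ge c_0|\beta'-\beta|$ whenever $\beta'\in\Theta_\beta$ differs from $\beta$ only in coordinates of order $k$.

A point is *regular* if it belongs to some $\Theta(c_0)$. The model is *regular* if $\Theta=\Theta(c_0)$ for some $c_0$.

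The case of [GL] is $d=p=q=1$, $k_1=1$. There, by compactness, the identifiability assumptions of [GL] and the invertibility of its information matrix imply that the true value is regular.

### 2.3. An explicit example

Take $d=1$, $x_0\neq0$, $\Theta\subset(0,\infty)^3$ and
$$V(\alpha,x)=-\alpha x,\qquad\Phi(\beta,x)=\beta_1x+\beta_2x^3.\tag{5}$$
Then $x_t(\alpha)=x_0e^{-\alpha t}$, the orders are $1$ and $3$, and the model is regular.

## 3. Properties on a fixed time interval

The constants $C,c,N>0$ may change from line to line. These constants and the bounds $O(\cdot)$ are deterministic and uniform in $t\le T$, in $n$, in the parameters and in $\varepsilon\le\varepsilon_0$. Here $\varepsilon_0>0$ depends only on the model. When $\theta\in\Theta(c_0)$ is assumed, all of them may also depend on $c_0$. We write $\langle z\rangle=1+|z|$ and $\omega=1+\sup_{t\le T}|W_t|$.

Set $\lambda(\beta)=\partial_x\Phi(\beta,0)$. With $x_t=x_t(\alpha)$, define
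$$dg_t=(\partial_xV(\alpha,x_t)-\lambda(\beta))g_tdt+dW_t,\qquad g_0=0,$$
$$\dot\mu_t=\partial_xV(\alpha,x_t)\mu_t+\tfrac12\mathbb E\,\partial_x^2V(\alpha,x_t)[g_t,g_t],\qquad\mu_0=0.$$
Our first statement is a pathwise, multidimensional form of the expansions in Section 3 of [GL].

**Proposition 3.1.** *Let $G_t=(X_t-x_t)/\varepsilon$ or $G_t=(\xi_t-x_t)/\varepsilon$. Then*
$$|G_t|+|g_t|\le C\omega^N,\qquad|G_t-g_t|\le C\varepsilon\omega^N.$$
*Moreover,*
$$(B_\theta-H_\theta)(t,x)=O(\varepsilon^2\langle x\rangle^N),\qquad (B_\theta-H_\theta)(t,X_t)=\varepsilon^2\lambda(\beta)\mu_t+O(\varepsilon^3\omega^N).\tag{6}$$

We next compare two parameter values $\theta,\theta'$. Put
$$\delta_\beta=\sum_l\varepsilon^{k_l}|\beta_l'-\beta_l|,\qquad\delta=\delta(\theta,\theta')=|\alpha'-\alpha|+\delta_\beta,$$
$$\Pi=\sum_l\varepsilon^{k_l}(\beta'_l-\beta_l)\int_0^1P_l(\beta+\tau(\beta'-\beta))d\tau\in\mathcal P.$$
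Note that $|\Pi|\le C\delta_\beta\le C\varepsilon$. For $P\in\mathcal P$, let $S_tP(z)=\mathbb EP(z-g_t)$, with $g$ taken at $\theta$. Finally, define the $d\times p$ matrix
$$h_t(\alpha,\beta)=\partial_\alpha V(\alpha,x_t(\alpha))+\lambda(\beta)\partial_\alpha x_t(\alpha).$$

**Proposition 3.2.** *For all $\theta,\theta'\in\Theta$ and $x=x_t(\alpha)+\varepsilon z$,*
$$(B_{\theta'}-B_\theta)(t,x)=h_t(\alpha,\beta')(\alpha'-\alpha)-S_t\Pi(z)+O((\varepsilon+\delta)\delta\langle z\rangle^N),$$
$$(H_{\theta'}-H_\theta)(t,x)=h_t(\alpha,\beta')(\alpha'-\alpha)-\Pi(z)+O((\varepsilon+\delta)\delta\langle z\rangle^N).$$

## 4. Parametric inference from $n$ paths

### 4.1. Approximate likelihood

The exact log-likelihood $\ell(\theta)$ is (4) with $B_\theta$ in place of $H_\theta$. It involves $\nu^\theta_t$, which is not explicit. We take the shape of this law from the data and its centre from the model.

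Since $\Phi$ is odd, the mean $m_t=\mathbb EX_t$ satisfies $\dot m_t=\mathbb EV(\alpha,X_t)$. With $\bar X_t=n^{-1}\sum_jX^j_t$, we therefore define $y_t(\alpha)$ by
$$\dot y_t=\frac1n\sum_{j=1}^nV(\alpha,y_t+X_t^j-\bar X_t),\qquad y_0=x_0.\tag{7}$$
We replace $\nu_t^\theta$ by the empirical measure of the points $y_t(\alpha)+X^j_t-\bar X_t$. This gives
$$A^i_t(\theta)=V(\alpha,X^i_t)-\frac1n\sum_{j=1}^n\Phi\big(\beta,X^i_t-X^j_t+\bar X_t-y_t(\alpha)\big),$$
$$\Lambda(\theta)=\frac1{\varepsilon^2}\sum_{i=1}^n\Big(\int_0^TA^i_t(\theta)\cdot dX_t^i-\frac12\int_0^T|A^i_t(\theta)|^2dt\Big).\tag{8}$$
Let $\hat\theta=(\hat\alpha,\hat\beta)$ be any measurable maximizer over $\Theta$ of the continuous version of $\Lambda$. Like (4), the contrast requires solving one ordinary differential equation in $\mathbb R^d$. The two contrasts coincide when $n=1$.

**Proposition 4.1.** *For all $r\ge1$, $n\ge1$, $\varepsilon\le\varepsilon_0$ and $\theta\in\Theta$, in $L^r(\mathbb P^n_\theta)$,*
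$$\|B_\theta(t,X^i_t)-A^i_t(\theta)\|_r\le C_r\frac{\varepsilon^2}{\sqrt n},\qquad\|\ell(\theta)-\Lambda(\theta)\|_r\le C_r\varepsilon.$$

The first bound gains a factor $\sqrt n$ over (6). The plain empirical measure, used in particle likelihoods since Kasonga (1990), does not give this bound. It leaves the error $\lambda(\beta)(\bar X_t-m_t)$, of order $\varepsilon/\sqrt n$.

### 4.2. Convergence rates

Set
$$a_0=\sqrt n/\varepsilon,\qquad a_l=\sqrt n\,\varepsilon^{k_l-1}\quad(1\le l\le q).$$

**Theorem 4.1.** *(i) Let $c_0>0$. For all $r\ge1$, $n\ge1$ and $\varepsilon\le\varepsilon_0$,*
$$\sup_{\theta\in\Theta(c_0)}\mathbb E_\theta\Big(a_0|\hat\alpha-\alpha|+\sum_{l=1}^qa_l|\hat\beta_l-\beta_l|\Big)^r\le C_r.$$

*(ii) For all $n\ge1$ and $\varepsilon\le\varepsilon_0$, every estimator $(\tilde\alpha,\tilde\beta)$ satisfies*
$$\sup_{\Theta}\mathbb E_\theta|\tilde\alpha-\alpha|\ge c/a_0,\qquad\sup_\Theta\mathbb E_\theta|\tilde\beta_l-\beta_l|\ge c\min(1,1/a_l).$$

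*(iii) In a regular model, $\hat\theta$ attains all these minimax rates, and $\beta_l$ admits a consistent estimator if and only if $n\varepsilon^{2k_l-2}\to\infty$.*

### 4.3. Asymptotic properties of estimators

Fix $\theta$. Let $W^i$ be the Brownian motion driving $X^i$, and $g^i$ the corresponding Gaussian process. For $P,P'\in\mathcal P$, set
$$I=\int_0^Th_t(\theta)^\top h_t(\theta)dt,\qquad\mathcal J(P,P')=\int_0^T\mathbb E[S_tP(g_t)\cdot S_tP'(g_t)]dt,$$
$$\zeta_n=\frac1{\sqrt n}\sum_i\int_0^Th_t(\theta)^\top dW^i_t,\qquad\mathcal Z_n(P)=-\frac1{\sqrt n}\sum_i\int_0^TS_tP(g^i_t)\cdot dW^i_t,$$
and write $\mathcal J(P)=\mathcal J(P,P)$. Given a sequence $(n,\varepsilon)$, let $\mathcal L=\{l\ge1:a_l\to\infty\}$ and
$$J=\big(\mathcal J(P_l(\beta),P_{l'}(\beta))\big)_{l,l'\in\mathcal L},\qquad\chi_n=\big(\mathcal Z_n(P_l(\beta))\big)_{l\in\mathcal L}.$$

**Theorem 4.2.** *Let $\theta$ be a regular interior point. Let $n\to\infty$ and $\varepsilon\to0$ in an arbitrary way. Then $I$ and $J$ are invertible, $(\zeta_n,\chi_n)$ converges in law to $\mathcal N(0,\operatorname{diag}(I,J))$, and the following holds under $\mathbb P^n_\theta$.*

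*(i) If $\theta'$ is obtained by adding $u/a_0$ to $\alpha$ and $v_l/a_l$ to $\beta_l$ for $l\in\mathcal L$, with $u,v$ fixed, then*
$$\log\frac{d\mathbb P^n_{\theta'}}{d\mathbb P^n_\theta}=u\cdot\zeta_n+v\cdot\chi_n-\tfrac12u\cdot Iu-\tfrac12v\cdot Jv+o_P(1).$$

*(ii) $a_0(\hat\alpha-\alpha)=I^{-1}\zeta_n+o_P(1)$.*

*(iii) If $a_l\to0$ for every $l\in\{1,\dots,q\}\setminus\mathcal L$, then $(a_l(\hat\beta_l-\beta_l))_{l\in\mathcal L}=J^{-1}\chi_n+o_P(1)$. Hence*
$$\Big(\frac{\sqrt n}\varepsilon(\hat\alpha-\alpha),\ \big(\sqrt n\,\varepsilon^{k_l-1}(\hat\beta_l-\beta_l)\big)_{l\in\mathcal L}\Big)\longrightarrow\mathcal N\big(0,\operatorname{diag}(I^{-1},J^{-1})\big)$$
*in law, with convergence of all moments.*

By (i), the expansions (ii) and (iii) mean that the estimators are efficient in the sense of the convolution theorem (van der Vaart, 1998, Chapter 8).

When all orders equal $1$, the condition in (iii) is empty. For $d=p=q=1$ we then obtain the limit law of Theorem 5.1 of [GL], with no relation between $n$ and $\varepsilon$. The next result shows that a new estimator was needed for this.

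**Proposition 4.2.** *In the setting of Theorem 4.2, assume that $\sqrt n\,\varepsilon\to\eta\in[0,\infty)$. Then $a_0(\check\alpha-\alpha)$ converges in law to $\mathcal N(\eta I^{-1}b,I^{-1})$, where $b=\int_0^Th_t(\theta)^\top\lambda(\beta)\mu_tdt$.*

For instance, take $V=\alpha x-x^3$ and $\Phi=\beta x$, with $x_0,\beta>0$. Then $h_t>0$ and $\mu_t<0$ for $t>0$, so $b<0$.

*Example (5) (continued).* The variance of $g_t$ is $\Gamma_t=(1-e^{-2(\alpha+\beta_1)t})/(2(\alpha+\beta_1))$, and $S_t$ maps $z^3$ to $z^3+3\Gamma_tz$. If $n\varepsilon^4\to\infty$, the three rates are $\sqrt n/\varepsilon$, $\sqrt n$ and $\sqrt n\,\varepsilon^2$, with
$$I=x_0^2\int_0^T(1+\beta_1t)^2e^{-2\alpha t}dt,\qquad J=\int_0^T\begin{pmatrix}\Gamma_t&6\Gamma_t^2\\6\Gamma_t^2&42\Gamma_t^3\end{pmatrix}dt.$$

## 5. Asymptotic equivalence of experiments

Let $\mathcal E^n=(\mathbb P^n_\theta)_{\theta\in\Theta}$ and $\mathcal G^n=(\mathbb Q^n_\theta)_{\theta\in\Theta}$. The deficiency of $\mathcal E^n$ with respect to $\mathcal G^n$ is $\inf_M\sup_\theta\|M\mathbb P^n_\theta-\mathbb Q^n_\theta\|_{TV}$, where $M$ ranges over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

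Let $\kappa$ be the smallest order greater than $1$. If there is none, set $\kappa=\infty$ and $\varepsilon^\infty=0$.

**Theorem 5.1.** *Assume that the model is regular.*

*(i) For all $n\ge1$ and $\varepsilon\le\varepsilon_0$,*
$$\Delta(\mathcal E^n,\mathcal G^n)\le C(\varepsilon+\sqrt n\,\varepsilon^{\kappa-1}).$$
*In particular, if all orders equal $1$, then $\sup_{n\ge1}\Delta(\mathcal E^n,\mathcal G^n)\le C\varepsilon$.*

*(ii) Let $\kappa<\infty$, and assume that $P_l(\beta)$ is not harmonic for some $\beta$ and some $l$ of order $\kappa$. Then, along any sequence $(n,\varepsilon)$ with $\varepsilon\to0$,*
$$\Delta(\mathcal E^n,\mathcal G^n)\to0\iff n\varepsilon^{2\kappa-2}\to0.$$

The non-harmonicity assumption is automatic when $d=1$, and for kernels of the form $f(\beta,|x|^2)x$ with $f$ smooth. In Example (5), the threshold is $n\varepsilon^4\to0$.

Part (i) cannot be obtained by bounding $\|\mathbb P^n_\theta-\mathbb Q^n_\theta\|_{TV}$. Indeed, the proof of Proposition 4.2 shows that $a_0(\check\alpha-\alpha)$ has different limits under the two laws when $\eta b\ne0$. We use instead a transformation of the paths driven by a pilot estimator.

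## 6. Concluding remarks

The condition $n\varepsilon^2\to0$ comes from the shift $\varepsilon^2\mu_t$ of the mean. Equation (7) corrects this shift and the higher-order ones at once, up to an error $\varepsilon^2/\sqrt n$. This also gives access to the sample sizes at which flat kernels can be estimated.

When some $a_l$ has a finite positive limit, we obtain the rates for all coordinates and the efficiency of $\hat\alpha$, but we do not identify the limit law of $\hat\beta$. Discrete observations, non-constant diffusion coefficients and $T\to\infty$ are not treated here.

## 7. Appendix

We use three standard tools.

*Stability.* Let $f(t,x)$ be continuous, locally Lipschitz in $x$, with $(x-x')\cdot(f(t,x)-f(t,x'))\le2L|x-x'|^2$. Suppose that $Y-Y'$ vanishes at $0$ and has derivative $f(t,Y_t)-f(t,Y'_t)+e_t$. Gronwall's lemma gives
$$|Y_t-Y'_t|\le e^{2LT}\int_0^t|e_s|ds.\tag{9}$$
In particular, $Y_t=w_t+\int_0^tf(s,Y_s)ds$ has a unique solution on $[0,T]$ for every continuous $w$. By [H1], this applies to $B_\theta$, to $H_\theta$ and to the vector field of (7).

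*Entropy.* If $e$ is progressively measurable, the Kullback-Leibler divergence of the law of $W+\int_0^\cdot e_sds$ from the Wiener measure is at most $\frac12\mathbb E\int_0^T|e_s|^2ds$. This bound goes back to Föllmer; see Lehec (2013, Proposition 1). Let $dY=(f(t,Y)+e_t)dt+\varepsilon dW$, and let $Y^0$ be the solution with $e=0$ and the same starting point. Applying the solution map gives
$$\mathrm{KL}(\text{law of }Y,\text{law of }Y^0)\le\frac1{2\varepsilon^2}\mathbb E\int_0^T|e_t|^2dt.\tag{10}$$

*The Marcinkiewicz-Zygmund inequality (MZ).* For $r\ge2$, the mean of $n$ centred i.i.d. variables has $L^r$ norm at most $C_rn^{-1/2}$ times the $L^r$ norm of one of them.

By the definition of $k_l$, the function $\partial_{\beta_l}\Phi$ and its $\beta$-derivatives are $O(|x|^{k_l})$ near $x=0$. Taylor's formula and oddness yield
$$\varepsilon^{-k_l}\partial_{\beta_l}\Phi(\beta,\varepsilon z)=P_l(\beta)(z)+O(\varepsilon^2\langle z\rangle^N),\tag{11}$$
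and each $\beta$-derivative of the left side is $O(\langle z\rangle^N)$. Integrating along a segment, we get
$$\Phi(\beta',\varepsilon z)-\Phi(\beta,\varepsilon z)=\Pi(z)+O(\varepsilon^2\delta_\beta\langle z\rangle^N).\tag{12}$$

### 7.1. Proofs of Section 3

*Proof of Proposition 3.1.* Consider $X$. For a large enough fixed $N\geq 2$, we have $|\Phi(\beta,\varepsilon z)|\le C\varepsilon(|z|+\varepsilon|z|^N)$. Let $\gamma_t=\|G_t\|_N$, which is bounded in $t$ by [H2]. Apply (9) to $X$ and $x_t+\varepsilon W_t$, with $e_t=B_\theta(t,x_t+\varepsilon W_t)-V(\alpha,x_t)$. This gives
$$|G_t|\le C\omega^N+C\int_0^t(\gamma_s+\varepsilon\gamma_s^N)ds.$$
Hence $\gamma_t\le\bar\gamma_t:=C_1+C_1\int_0^t(\gamma_s+\varepsilon\gamma_s^N)ds$ for a constant $C_1$.

As long as $\varepsilon\bar\gamma_t^{N-1}\le1$, we have $\bar\gamma_t\le C_1e^{2C_1t}$. If $\varepsilon_0(C_1e^{2C_1T})^{N-1}<1$, continuity shows that this holds on all of $[0,T]$. Thus $|G_t|\le C\omega^N$. For $\xi$, the same argument applies without the integral term. Clearly $|g_t|\le C\omega$.

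For $X$, Taylor's formula in $\dot m_t=\mathbb EV(\alpha,X_t)$ gives
$$\frac d{dt}\mathbb EG_t=\partial_xV(\alpha,x_t)\mathbb EG_t+\frac\varepsilon2\mathbb E\,\partial_x^2V(\alpha,x_t)[G_t,G_t]+O(\varepsilon^2).\tag{13}$$
So $\mathbb EG_t=O(\varepsilon)$. For both processes, the drift of $G$ is therefore $(\partial_xV(\alpha,x_t)-\lambda(\beta))G_t+O(\varepsilon\omega^N)$, whence $G_t-g_t=O(\varepsilon\omega^N)$. Returning to (13), we find $\mathbb EG_t=\varepsilon\mu_t+O(\varepsilon^2)$ for $X$.

Finally, with $G$ associated with $X$,
$$(B_\theta-H_\theta)(t,x)=\Phi(\beta,x-x_t)-\mathbb E\Phi(\beta,x-x_t-\varepsilon G_t).$$
A first-order expansion at $x-x_t$ gives the first part of (6). The second part follows from $\Phi(\beta,z)=\lambda(\beta)z+O(|z|^3\langle z\rangle^N)$. □

*Proof of Proposition 3.2.* Let $X'$ be the solution with parameter $\theta'$ and the same $W$. Put $D=X'-X$. Then
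$$\begin{aligned}(B_{\theta'}-B_\theta)(t,x)={}&[V(\alpha',x)-V(\alpha,x)]-\mathbb E[\Phi(\beta',\varepsilon(z-G_t))-\Phi(\beta,\varepsilon(z-G_t))]\\&-\mathbb E[\Phi(\beta',\varepsilon(z-G_t)-D_t)-\Phi(\beta',\varepsilon(z-G_t))].\end{aligned}$$
By (12) and Proposition 3.1, the first line equals $\partial_\alpha V(\alpha,x_t)(\alpha'-\alpha)-S_t\Pi(z)$, up to the stated error.

Since $|D_t|\le C\omega^N$, the Cauchy-Schwarz inequality bounds the second line by $C\|D_t\|_2\langle z\rangle^N$. Thus (9), with $f=B_{\theta'}$, gives
$$|D_t|\le C\omega^N\int_0^t(\delta+\|D_s\|_2)ds.$$
By Gronwall's lemma, $\|D_t\|_2\le C\delta$, and then $|D_t|\le C\delta\omega^N$. It follows that
$$\frac d{dt}\mathbb ED_t=\mathbb E[V(\alpha',X'_t)-V(\alpha,X_t)]=\partial_\alpha V(\alpha,x_t)(\alpha'-\alpha)+\partial_xV(\alpha,x_t)\mathbb ED_t+O((\varepsilon+\delta)\delta).$$
So $\mathbb ED_t=\partial_\alpha x_t(\alpha)(\alpha'-\alpha)+O((\varepsilon+\delta)\delta)$.

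The second line of the decomposition, with its sign, equals $\lambda(\beta')\mathbb ED_t+O((\varepsilon+\delta)\delta\langle z\rangle^N)$. This proves the first formula. For $H$, use the same decomposition with $G_t$ replaced by $0$ and $D_t$ by $x_t(\alpha')-x_t(\alpha)$. □

### 7.2. Proofs of Section 4

The true parameter is $\theta$. Put $\omega_i=1+\sup_t|W^i_t|$ and $\Xi=n^{-1}\sum_i\omega_i^N$. By Jensen's inequality, powers of $\Xi$ are absorbed by increasing $N$.

The symbols $U$, $U_t$, $U^i_t$ denote generic non-negative random variables. Each of their moments is bounded uniformly in $i,t,n,\varepsilon,\theta$, and they do not depend on the trial values $\theta',\theta''$. By (MZ), $\Xi\le C+n^{-1/2}U$.

*Proof of Proposition 4.1.* The variables $Z^j=X^j_t-m_t$ are centred, i.i.d. and $O(\varepsilon\omega_j^N)$. So their mean satisfies $|\bar Z|\le\varepsilon n^{-1/2}U_t$. Let
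$$\psi(z)=V(\alpha,m_t+z)-V(\alpha,m_t)-\partial_xV(\alpha,m_t)z.$$
Compare $y(\alpha)$ and $m$ by (9). The constant and linear terms cancel exactly, and the forcing term is
$$e_t=\frac1n\sum_j[\psi(Z^j-\bar Z)-\psi(Z^j)]+\frac1n\sum_j[\psi(Z^j)-\mathbb E\psi(Z^j)].$$
We have $|\partial\psi(z)|\le C|z|\langle z\rangle^N$ and $|\psi(z)|\le C|z|^2\langle z\rangle^N$. Both averages are therefore bounded by $\varepsilon^2n^{-1/2}U_t$, the second by (MZ). Setting $w_t=\bar X_t-y_t(\alpha)$, we obtain
$$|y_t(\alpha)-m_t|\le\varepsilon^2n^{-1/2}U,\qquad|w_t|\le\varepsilon n^{-1/2}U_t.\tag{14}$$

Write $\Phi(\beta,z)=\lambda(\beta)z+\varphi(z)$ and $\rho^i_t=B_\theta(t,X^i_t)-A^i_t(\theta)$. Let $\mathbb E'$ integrate over an independent copy $Z'$ of $Z^1$. Then
$$\begin{aligned}\rho^i_t={}&\lambda(\beta)(m_t-y_t(\alpha))+\frac1n\sum_j[\varphi(Z^i-Z^j+w_t)-\varphi(Z^i-Z^j)]\\&+\frac1n\sum_j[\varphi(Z^i-Z^j)-\mathbb E'\varphi(Z^i-Z')].\end{aligned}$$
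Since $\varphi$ vanishes to order $3$, both averages are bounded by $\varepsilon^3n^{-1/2}U^i_t$. For the first, use (14). For the second, apply (MZ) conditionally on $Z^i$ to the terms $j\ne i$; the term $j=i$ carries a factor $1/n$. Together with (14), this proves the first bound.

The second bound follows from the Burkholder-Davis-Gundy inequality and
$$\ell(\theta)-\Lambda(\theta)=\frac1\varepsilon\sum_i\int_0^T\rho^i_t\cdot dW^i_t+\frac1{2\varepsilon^2}\sum_i\int_0^T|\rho^i_t|^2dt.\qquad\square$$

We now treat three situations together.

- **(a)** The data are the $X^i$ and the contrast is (8).
- **(b)** The data are copies $\xi^i$ of (3) and the contrast is (4), evaluated at the $\xi^i$.
- **(c)** The data are the $X^i$, the contrast is (4), and $n\varepsilon^2$ is bounded.

In (b) and (c), $\Lambda$ stands for (4), $A^i_t(\theta')$ stands for $H_{\theta'}$ evaluated at the $i$-th path, and $S_t$ is replaced by the identity, also in $\mathcal J$ and $\mathcal Z_n$. In all cases, $\rho^i_t$ is the true drift minus $A^i_t(\theta)$.

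**Lemma 7.1.** *In all three situations, uniformly in $\theta''\in\Theta$,*
$$\partial_\alpha A^i_t(\theta'')=(\partial_\alpha H_{\theta''})(t,x_t(\alpha))+O(\varepsilon\omega_i^N\Xi),\tag{15}$$
$$\varepsilon^{-k_l}\partial_{\beta_l}A^i_t(\alpha,\beta'')=-S_tP_l(\beta'')(g^i_t)+O(\varepsilon\omega_i^N\Xi+n^{-1/2}U^i_t).\tag{16}$$
*The left sides, and each of their derivatives in $\theta''$, are $O(\omega_i^N\Xi)$.*

*Proof.* In (b) and (c), this follows from (11) and Proposition 3.1. Consider (a).

By (9), $y_t(\alpha'')-x_t(\alpha'')=O(\varepsilon\Xi)$. Each $\alpha$-derivative of $y$ solves a linear equation with matrix $n^{-1}\sum_j\partial_xV(\alpha'',y_t+X^j_t-\bar X_t)$, whose symmetric part is at most $L$. Its forcing term is a polynomial in the lower derivatives, with coefficients $O(\Xi)$. By (9) and induction, each derivative is $O(\Xi)$.

The difference $\partial_\alpha y_t(\alpha'')-\partial_\alpha x_t(\alpha'')$ solves the same linear equation with forcing term $O(\varepsilon\Xi)$. So it is $O(\varepsilon\Xi)$. Since $X^i_t-X^j_t+\bar X_t=x_t(\alpha)+O(\varepsilon\omega_i^N\omega_j^N\Xi)$, the chain rule gives (15) and the corresponding derivative bounds.

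At the true $\alpha$, the argument of $\Phi$ in $A^i_t$ is $\varepsilon(G^i_t-G^j_t+w_t/\varepsilon)$, and $|w_t|/\varepsilon\le C\Xi$. The statement following (11) gives the derivative bounds for (16). By (11) and Proposition 3.1, the left side of (16) equals
$$-\frac1n\sum_jP_l(\beta'')(g^i_t-g^j_t)+O\big((\varepsilon+|w_t|/\varepsilon)\omega_i^N\Xi\big).$$
Use (14) for $w_t$. Then apply (MZ), conditionally on $g^i_t$, to each element of a basis of $\mathcal P$. This gives (16). □

For $\theta'\in\Theta$, put
$$K_t=H_{\theta'}(t,x_t(\alpha))-V(\alpha,x_t(\alpha)),\qquad\|K\|^2=\int_0^T|K_t|^2dt.$$
Note that $|K_t|\le C|\alpha'-\alpha|$.

**Lemma 7.2.** *If $\theta\in\Theta(c_0)$ and $\varepsilon\le\varepsilon_0$, then $\|K\|^2+\mathcal J(\Pi)\ge c\delta^2$ for all $\theta'\in\Theta$. If $\theta$ is also interior, $I$ and $J$ are invertible.*

*Proof.* The path $x(\alpha')$ solves $\dot x=H_{\theta'}(t,x)$, while $x(\alpha)$ solves $\dot x=H_{\theta'}(t,x)-K_t$. By (9) and [S1], $\|K\|\ge c|\alpha'-\alpha|$.

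For an order $k$, let $\beta^{(k)}$ agree with $\beta'$ in the coordinates of order $k$ and with $\beta$ elsewhere. The map $\Phi_k$ does not depend on coordinates of higher order, and $\varepsilon^k|\beta'_l-\beta_l|\le\varepsilon^2\delta_\beta$ when $k_l<k$. So the part of degree $k$ of $\Pi$ is
$$\varepsilon^k(\Phi_k(\beta^{(k)})-\Phi_k(\beta))+O(\varepsilon^2\delta_\beta).$$
Summing over $k$ and using [S2], we get $|\Pi|\ge c\delta_\beta$ for small $\varepsilon$.

The operator $S_t$ preserves the part of highest degree of a polynomial, and $g_t$ is a non-degenerate Gaussian vector for $t>0$. Hence $\mathcal J$ is positive definite on $\mathcal P$. By continuity in $\theta$ and compactness, $\mathcal J(P)\ge c|P|^2$. This proves the inequality.

Letting $\alpha'\to\alpha$ with $\beta'=\beta$ shows that $I$ is invertible. Letting $\beta'\to\beta$ in [S2] shows that the $P_l(\beta)$ of a given order are linearly independent. Those of different orders have different degrees, so $J$ is invertible. □

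Let $u=a_0(\alpha'-\alpha)$, $v_l=a_l(\beta'_l-\beta_l)$ and $\sigma=a_0\delta=|u|+\sum_l|v_l|$. Put $F^i_t=A^i_t(\theta')-A^i_t(\theta)$, and write
$$(F,F')_n=\frac1n\sum_i\int_0^TF^i_t\cdot F'^i_t\,dt,\qquad\|F\|_{(n)}^2=(F,F)_n.$$
Contrasts with several rates are often handled one rate at a time (Sørensen and Uchida, 2003; [GL]). The next lemma treats all rates together. Its proof bounds random fields by Sobolev embedding, as in Yoshida (2011).

**Lemma 7.3.** *Let $\theta\in\Theta(c_0)$. In all three situations, for $n\ge1$ and $\varepsilon\le\varepsilon_0$,*
$$\Lambda(\theta')-\Lambda(\theta)\le U\sigma-c\sigma^2\qquad\text{for all }\theta'\in\Theta.\tag{17}$$
*If $\theta$ is fixed, $n\to\infty$ and $\varepsilon\to0$, then for each $M$, uniformly on $\{\sigma\le M\}$,*
$$\Lambda(\theta')-\Lambda(\theta)=u\cdot\zeta_n-\tfrac12u\cdot Iu+\mathcal Z_n(a_0\Pi)-\tfrac12\mathcal J(a_0\Pi)+a_0^2(F,\rho)_n+o_P(1).\tag{18}$$
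*In (a) and (b), the term $a_0^2(F,\rho)_n$ is also uniformly $o_P(1)$.*

*Proof.* We start from the identity
$$\Lambda(\theta')-\Lambda(\theta)=\frac1\varepsilon\sum_i\int_0^TF^i_t\cdot dW^i_t+a_0^2(F,\rho)_n-\frac{a_0^2}2\|F\|_{(n)}^2.$$

*Step 1: the quadratic term.* Integrate (16) from $(\alpha,\beta)$ to $(\alpha,\beta')$, and then (15) from $(\alpha,\beta')$ to $\theta'$. We have $\Xi\le C+n^{-1/2}U$ and $\varepsilon\delta+\delta_\beta\le C\min(\delta,\varepsilon)$. Therefore
$$F^i_t=K_t-S_t\Pi(g^i_t)+R^i_t,\qquad\|R\|_{(n)}\le C\varepsilon\delta+n^{-1/2}U\min(\delta,\varepsilon).\tag{19}$$
By oddness, $\mathbb ES_tP(g_t)=0$ for $P\in\mathcal P$. Apply (MZ) to the variables $S_tP(g^i_t)$ and to their pairwise scalar products, with $P$ in a basis of $\mathcal P$. This gives
$$\|K-S\Pi(g)\|_{(n)}^2=\|K\|^2+\mathcal J(\Pi)+O(n^{-1/2}U\delta\delta_\beta).$$
Combining this with (19),
$$\|F\|_{(n)}^2=\|K\|^2+\mathcal J(\Pi)+O\big(\varepsilon\delta^2+n^{-1/2}U\delta\min(\delta,\varepsilon)\big).\tag{20}$$
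Bound the minimum by $\varepsilon$, and note that $a_0^2n^{-1/2}\delta\varepsilon=\sigma$. For small $\varepsilon_0$, Lemma 7.2 yields $a_0^2\|F\|_{(n)}^2\ge c\sigma^2-U\sigma$.

*Step 2: the bias term.* By (20), $\|F\|_{(n)}\le U\delta$. Thus $a_0^2|(F,\rho)_n|\le U\sigma a_0\|\rho\|_{(n)}$. This is at most $\varepsilon U\sigma$ in (a), by Proposition 4.1. It is zero in (b). It is at most $\sqrt n\,\varepsilon U\sigma$ in (c), by (6).

*Step 3: the martingale term.* Define the random fields
$$M_0(\theta'')=\frac1{\sqrt n}\sum_i\int_0^T\partial_\alpha A^i_t(\theta'')^\top dW^i_t,\qquad M_l(\beta'')=\frac{\varepsilon^{-k_l}}{\sqrt n}\sum_i\int_0^T\partial_{\beta_l}A^i_t(\alpha,\beta'')\cdot dW^i_t.$$
Regard these integrals, and those defining $\Lambda$, as taking values in a Hilbert Sobolev space on $\Theta$ of sufficiently high order. Such a space embeds in $C^1(\Theta)$. This provides continuous versions and justifies differentiation under the integral.

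By Lemma 7.1 and the Burkholder-Davis-Gundy inequality in Hilbert space, the $C^1$ norms of $M_0$ and $M_l$ are bounded by $U$. The martingale term equals
$$u\cdot\int_0^1M_0(\alpha+\tau(\alpha'-\alpha),\beta')d\tau+\sum_lv_l\int_0^1M_l(\beta+\tau(\beta'-\beta))d\tau.\tag{21}$$
It is thus bounded by $U\sigma$. With Steps 1 and 2, this proves (17).

*Step 4: the local expansion.* Let $M_0^*$ be defined as $M_0$, with integrand $(\partial_\alpha H_{\theta''})(t,x_t(\alpha))$. By Lemma 7.1 and Itô's isometry, $M_0-M_0^*$ and $M_l-\mathcal Z_n(P_l(\cdot))$ tend to $0$ in $L^2$ at each point. Their $C^1$ norms are tight, so they tend to $0$ uniformly, in probability.

On $\{\sigma\le M\}$, $\alpha'-\alpha$ and the coordinates of order $1$ of $\beta'-\beta$ tend to $0$ uniformly. At $\theta''=(\alpha,\beta')$, the integrand of $M_0^*$ is $h_t(\alpha,\beta')$, which depends on $\beta'$ only through its coordinates of order $1$. Hence, uniformly,
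$$a_0K_t=h_t(\theta)u+o(1),\qquad M_0^*(\alpha+\tau(\alpha'-\alpha),\beta')=\zeta_n+o_P(1).$$
By linearity of $\mathcal Z_n$, (21) equals $u\cdot\zeta_n+\mathcal Z_n(a_0\Pi)+o_P(1)$. Now bound the minimum in (20) by $\delta$. This gives $a_0^2\|F\|_{(n)}^2=u\cdot Iu+\mathcal J(a_0\Pi)+o_P(1)$, and (18) follows. The last claim follows from Step 2. □

*Proof of Theorem 4.1.* At a maximizer, the left side of (17) is non-negative, so $\sigma\le U/c$. This proves (i), and the same bound in situations (b) and (c).

By (10) and Propositions 3.1 and 3.2, $\mathrm{KL}(\mathbb P^n_\theta,\mathbb P^n_{\theta'})\le C\sigma^2$. Fix an interior point $\theta$. Obtain $\theta'$ by moving a coordinate of $\alpha$ by $c/a_0$, or $\beta_l$ by $c\min(1,1/a_l)$. For small $c$, Pinsker's inequality gives $\|\mathbb P^n_\theta-\mathbb P^n_{\theta'}\|_{TV}\le1/2$. Under one of the two laws, any estimator then errs by at least half the displacement with probability at least $1/4$. This proves (ii).

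If $a_l$ is bounded along a subsequence, the same argument applies along it with a fixed pair $\theta,\theta'$, which rules out consistency. The rest of (iii) follows from (i) and the boundedness of $\Theta$. □

*Proof of Theorem 4.2.* Invertibility was proved in Lemma 7.2. The vector $(\zeta_n,\chi_n)$ is a normalized sum of centred i.i.d. vectors whose law does not depend on $\varepsilon$. Its two blocks are uncorrelated because $\mathbb ES_tP(g_t)=0$. The central limit theorem gives its limit.

(i) We prove slightly more. Let $\theta'$ vary so that $\sigma$ is bounded, $a_0(\alpha'-\alpha)\to u$ and $a_0\Pi\to P$. By Propositions 3.1 and 3.2,
$$f^i_t:=a_0(B_{\theta'}-B_\theta)(t,X^i_t)=h_t(\theta)u-S_tP(g^i_t)+o(1)\omega_i^N.$$
The drifts are continuous and the solutions do not explode, so the laws are equivalent and Girsanov's formula applies (Liptser and Shiryaev, 2001, Chapter 7). With the law of large numbers, it gives
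$$\begin{aligned}\log\frac{d\mathbb P^n_{\theta'}}{d\mathbb P^n_\theta}&=\frac1{\sqrt n}\sum_i\int_0^Tf^i_t\cdot dW^i_t-\frac12\|f\|_{(n)}^2\\&=u\cdot\zeta_n+\mathcal Z_n(P)-\tfrac12u\cdot Iu-\tfrac12\mathcal J(P)+o_P(1).\end{aligned}\tag{22}$$
The same formula holds for $(\mathbb Q^n_\theta)$, with $S_t$ replaced by the identity. Taking $P=\sum_{l\in\mathcal L}v_lP_l(\beta)$ proves (i).

(ii) Put $\hat u=a_0(\hat\alpha-\alpha)$. Compare $\hat\theta$ with $(\alpha+I^{-1}\zeta_n/a_0,\hat\beta)$, which lies in $\Theta$ with probability tending to $1$. At both points $\sigma$ is tight, so (18) applies. The terms in $\Pi$ cancel, and maximality gives
$$(\hat u-I^{-1}\zeta_n)\cdot I(\hat u-I^{-1}\zeta_n)\le o_P(1).$$

(iii) For $l\notin\mathcal L$, $v_l\to0$ uniformly. For $l\in\mathcal L$, $P_l$ depends only on coordinates of order at most $k_l$, and these all belong to $\mathcal L$. So, uniformly on $\{\sigma\le M\}$,
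$$a_0\Pi=\sum_{l\in\mathcal L}v_lP_l(\beta)+o(1).$$
The terms in $\Pi$ of (18) become $v\cdot\chi_n-\frac12v\cdot Jv+o_P(1)$, where $v=(v_l)_{l\in\mathcal L}$. Compare $\hat\theta$ with the point obtained from it by setting $v=J^{-1}\chi_n$, and conclude as in (ii). Moments converge because Theorem 4.1(i) gives uniform integrability. □

*Proof of Proposition 4.2.* We are in situation (c). By (6) and (19), uniformly on $\{\sigma\le M\}$,
$$a_0^2(F,\rho)_n=\sqrt n\,\varepsilon\,\big(h(\theta)u-a_0\Pi(g),\lambda(\beta)\mu\big)_n+o_P(1)=\eta\,u\cdot b+o_P(1).$$
The last equality uses $\mathbb E\Pi(g_t)=0$ and (MZ). The proof of Theorem 4.2(ii) now gives $a_0(\check\alpha-\alpha)=I^{-1}(\zeta_n+\eta b)+o_P(1)$. In situation (b), it gives the same expansion without the term $\eta b$. □

### 7.3. Proofs of Section 5

For $\theta'\in\Theta$, let $\mathcal T_{\theta'}$ map a continuous path $X$ to the solution $Y$ of
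$$Y_t=X_t+\int_0^t\big(H_{\theta'}(s,Y_s)-B_{\theta'}(s,X_s)\big)ds.$$
Define $\mathcal T'_{\theta'}$ by exchanging $B$ and $H$. These maps are well defined by (9), and they are jointly measurable in $\theta'$ and the path.

**Lemma 7.4.** *For all $\theta,\theta'\in\Theta$, with $\delta=\delta(\theta,\theta')$,*
$$\mathrm{KL}(\mathcal T_{\theta'}\mathbb P_\theta,\mathbb Q_\theta)+\mathrm{KL}(\mathcal T'_{\theta'}\mathbb Q_\theta,\mathbb P_\theta)\le C\big(\delta^2+\delta^4\varepsilon^{-2}+\varepsilon^{2\kappa-2}\big).$$

*Proof.* Let $X$ solve (1) and put $Y=\mathcal T_{\theta'}X$. By (9) and the first part of (6), applied at $\theta'$, we have $|Y_t-X_t|\le C\varepsilon^2\omega^N$. Moreover, $dY=(H_\theta(t,Y)+e_t)dt+\varepsilon dW$ with
$$e_t=(H_{\theta'}-H_\theta)(t,Y_t)-(B_{\theta'}-B_\theta)(t,X_t).$$
Apply Proposition 3.2 to both terms. The terms in $h_t(\alpha,\beta')$ cancel. Since $(Y_t-x_t(\alpha))/\varepsilon=G_t+O(\varepsilon\omega^N)$, we get
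$$e_t=(S_t\Pi-\Pi)(G_t)+O((\varepsilon+\delta)\delta\omega^N).$$
The operator $S_t$ fixes linear maps, and the non-linear part of $\Pi$ is $O(\varepsilon^\kappa)$. Hence $|e_t|\le C((\varepsilon+\delta)\delta+\varepsilon^\kappa)\omega^N$, and (10) gives the first bound. The second is proved in the same way, exchanging $(B,X)$ and $(H,\xi)$. □

*Proof of Theorem 5.1.* (i) For $n=1$, use (6), (10) and Pinsker's inequality. For $n\ge2$, we use the two-step sample splitting of Nussbaum (1996). Write $n=n_1+n_2$ with $n_1,n_2\ge n/3$.

Compute $\hat\theta$ from the first $n_1$ paths. Keep these paths, and apply $\mathcal T_{\hat\theta}$ to each of the others. This operation does not depend on $\theta$. By Theorem 4.1, uniformly on $\Theta$,
$$\mathbb E\,\delta(\theta,\hat\theta)^2\le C\varepsilon^2/n,\qquad\mathbb E\,\delta(\theta,\hat\theta)^4\le C\varepsilon^4/n^2.$$
Given the first block, the transformed paths are i.i.d. By the chain rule and Lemma 7.4, the divergence of the resulting law from $\mathbb P_\theta^{n_1}\otimes\mathbb Q_\theta^{n_2}$ is at most
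$$Cn_2\big(\varepsilon^2/n+\varepsilon^2/n^2+\varepsilon^{2\kappa-2}\big)\le C(\varepsilon^2+n\varepsilon^{2\kappa-2}).$$
The map $\mathcal T'_{\hat\theta}$ gives the same bound in the reverse direction. By Pinsker's inequality,
$$\Delta(\mathcal E^n,\mathcal E^{n_1}\otimes\mathcal G^{n_2})\le C(\varepsilon+\sqrt n\,\varepsilon^{\kappa-1}).$$

Next, compute the pilot estimator from the block $\mathcal G^{n_2}$, by maximizing (4). This is situation (b), so the same moment bounds hold. Transforming the first block bounds $\Delta(\mathcal E^{n_1}\otimes\mathcal G^{n_2},\mathcal G^n)$ in the same way. The triangle inequality proves (i).

(ii) Sufficiency follows from (i). For necessity, let $\mathcal J^0(P)=\int_0^T\mathbb E|P(g_t)|^2dt$. We first show that
$$\mathcal J(P)>\mathcal J^0(P)\quad\text{if $P\in\mathcal P$ is homogeneous and not harmonic.}\tag{23}$$
Let $\Gamma_t$ be the covariance matrix of $g_t$ and $\mathcal D_t=\operatorname{tr}(\Gamma_t\partial_x^2)$. On polynomials, $S_t=e^{\mathcal D_t/2}$. The operator $e^{-\mathcal D_t/2}$ sends homogeneous polynomials of degree $k$ to Hermite polynomials of degree $k$ for the law of $g_t$.

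So the polynomials $E_j=e^{-\mathcal D_t/2}\mathcal D_t^jP/j!$ are mutually orthogonal for this law. They satisfy
$$P=\sum_{j\ge0}2^{-j}E_j,\qquad S_tP=\sum_{j\ge0}E_j.$$
Thus $\mathbb E|S_tP(g_t)|^2\ge\mathbb E|P(g_t)|^2$, with strict inequality when $\mathcal D_tP\ne0$. Since $\Gamma_t/t$ tends to the identity matrix as $t\to0$, this is the case for all small $t>0$. This proves (23).

Now suppose that $\sqrt n\,\varepsilon^{\kappa-1}$ is bounded away from $0$ along a subsequence. Then $n\to\infty$ along it. By continuity, we can choose an interior point $\theta$ and a coordinate $l$ of order $\kappa$ such that $P_l(\beta)$ is not harmonic.

Let $\theta'$ be obtained by adding $v/a_l$ to $\beta_l$, where $v>0$ is small and fixed. Along a further subsequence, $a_0\Pi\to P$. The polynomial $P$ is homogeneous of degree $\kappa$, and $|P/v-P_l(\beta)|\le Cv$. So $P$ is not harmonic if $v$ is small enough.

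By (22), the log-likelihood ratio of $\theta'$ to $\theta$ in $\mathcal E^n$ converges in law to $\mathcal N(-\mathcal J(P)/2,\mathcal J(P))$. Total variation is the expectation of the positive part of one minus the likelihood ratio. Hence, for a standard Gaussian variable $Z$,
$$\|\mathbb P^n_\theta-\mathbb P^n_{\theta'}\|_{TV}\to\Pr\big(|Z|\le\tfrac12\mathcal J(P)^{1/2}\big).$$
In the same way,
$$\|\mathbb Q^n_\theta-\mathbb Q^n_{\theta'}\|_{TV}\to\Pr\big(|Z|\le\tfrac12\mathcal J^0(P)^{1/2}\big).$$
These limits differ by (23). Markov kernels contract total variation, so the two distances differ by at most $2\Delta(\mathcal E^n,\mathcal G^n)$. Therefore $\Delta(\mathcal E^n,\mathcal G^n)$ does not tend to $0$. □

## References

[1] Amorino, C., Heidari, A., Pilipauskaitė, V. and Podolskij, M. (2023). Parameter estimation of discretely observed interacting particle systems. *Stoch. Proc. Appl.* **163**, 350-386.

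[2] Benedetto, D., Caglioti, E. and Pulvirenti, M. (1997). A kinetic equation for granular media. *Math. Model. Numer. Anal.* **31**, 615-641.

[3] Della Maestra, L. and Hoffmann, M. (2023). The LAN property for McKean-Vlasov models in a mean-field regime. *Stoch. Proc. Appl.* **155**, 109-146.

[4] Genon-Catalot, V. and Larédo, C. (2021a). Probabilistic properties and parametric inference of small variance nonlinear self-stabilizing stochastic differential equations. *Stoch. Proc. Appl.* **142**, 513-548. (Numbering of statements follows the preprint.)

[5] Genon-Catalot, V. and Larédo, C. (2021b). Parametric inference for small variance and long time horizon McKean-Vlasov diffusion models. *Electron. J. Statist.* **15**, 5811-5854.

[6] Heidari, A. and Podolskij, M. (2025). Local asymptotic normality for discretely observed McKean-Vlasov diffusions. arXiv:2511.13366.

[7] Herrmann, S., Imkeller, P. and Peithmann, D. (2008). Large deviations and a Kramers' type law for self-stabilizing diffusions. *Ann. Appl. Probab.* **18**, 1379-1423.

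[8] Kasonga, R. A. (1990). Maximum likelihood theory for large interacting systems. *SIAM J. Appl. Math.* **50**, 865-875.

[9] Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **49**, 885-899.

[10] Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*, second edition. Springer, Berlin.

[11] McKean, H. P. (1966). A class of Markov processes associated with nonlinear parabolic equations. *Proc. Natl. Acad. Sci. USA* **56**, 1907-1911.

[12] Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399-2430.

[13] Ren, P. and Wu, J.-L. (2019). Least squares estimator for path-dependent McKean-Vlasov SDEs via discrete-time observations. *Acta Math. Sci.* **39B**, 691-716.

[14] Sharrock, L., Kantas, N., Parpas, P. and Pavliotis, G. A. (2021). Parameter estimation for the McKean-Vlasov stochastic differential equation. arXiv:2106.13751.

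[15] Sørensen, M. and Uchida, M. (2003). Small-diffusion asymptotics for discretely sampled stochastic differential equations. *Bernoulli* **9**, 1051-1069.

[16] Sznitman, A.-S. (1991). Topics in propagation of chaos. *Lecture Notes in Math.* **1464**, 165-251. Springer, Berlin.

[17] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[18] Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Ann. Inst. Statist. Math.* **63**, 431-479.
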